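\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,amsfonts,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\allowdisplaybreaks

\title{A Sharp Threshold for Network Independent Rates\\ in Bayesian Learning with Quantized Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \textit{fully Bayesian} agents that observe a stream of data and communicate over \textit{time-varying directed} graphs. Each agent only reports which interval of a fixed partition of the line contains its log-odds. For two hypotheses, we determine exactly when all agents learn at the optimal rate. This happens if and only if the interval containing $x$ has length $o(|x|)$ and the periods of disconnection up to time $k$ have length $o(k)$. Thus a vocabulary growing slightly faster than $\log k$ suffices on every such network, while one of size $O(\log k)$ fails on all of them. The observations may be dependent across agents. In that case, for partitions with few intervals, the optimal rate is Han's exponent for hypothesis testing with zero-rate communication. We also prove a non-asymptotic bound that holds when an adversary who sees the data selects the links. Its transient time is polynomial for undirected graphs.
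\end{abstract}

\section{Introduction}

Sensors, analysts and voters seldom pass on their raw data. They pass on opinions, in a limited vocabulary, to neighbors who change over time. A listener cannot tell how much of what it hears is new evidence and how much is an echo. This paper asks how precisely opinions must be stated if rational agents are to learn at the best possible rate regardless of the network.

For non-Bayesian agents, the effect of the network has been studied in detail \cite{jad12,sha16,lal18,ned17}. Nedi\'c, Olshevsky and Uribe \cite{ned16} obtained a network independent rate on time-varying directed graphs, after a transient that may be of order $n^{2nB}$ for $n$ agents and connectivity period $B$. Their rule is engineered for this purpose. It transmits real-valued beliefs along with Push-Sum weights that cancel the imbalance of the graph. Network independence can be lost when communication becomes sparse, as happens for the rule in \cite{mit19}.

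Fully Bayesian agents are the benchmark of this literature, but their dynamics are hard even to compute \cite{haz21}. Exchanging beliefs leads to agreement \cite{bor82,gea82,aar05}. If each agent has one conditionally independent signal, agreement aggregates the signals \cite{mos12,mos16,kon23}. With a stream of signals, the centralized rate is an upper bound \cite{rah15}, and there are two known reasons to expect much slower learning. The first is coarseness. When agents reveal one of finitely many actions, the exponent of their error probability stays bounded as the group grows \cite{har21,hua24}; Liu \cite{liu26} computed it for complete graphs and symmetric binary signals. The second is confounding. Short-lived agents who reveal exact beliefs may aggregate fewer than two signals per generation, however large the generations are \cite{das19}. These works do not say where the boundary between efficient and inefficient communication lies for long-lived agents.

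We make three contributions. First, we locate this boundary. It is one condition on the vocabulary and one on the graph sequence, and both are necessary. Second, we find the exact rate when observations are dependent across agents and the vocabulary is small. It is the exponent introduced by Han \cite{han87}, which Shalaby and Papamarcou \cite{sha92} proved optimal for designed zero-rate encoders. Rational agents attain it simply by stating their opinions. Third, we give an explicit finite-time bound that tolerates data-dependent links and arbitrary side information.

The achievability proof never computes a posterior. It combines inequalities that follow from changes of measure. The upper bounds use two known tools: the blowing-up argument of \cite{sha92}, and the product structure of transcripts, which is standard in communication complexity and also appears in \cite{har21,liu26}.

Section~\ref{problem} gives the model and the results. Section~\ref{rates} contains the proofs. Section~\ref{conclusions} discusses what remains open.

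\textit{Notation}: Superscripts refer to agents and subscripts to time. For a distribution $r$ on a product set, $r^j$ is its $j$-th marginal. We write $D_{KL}$ for the Kullback--Leibler divergence and $\E_P$ for expectation under $P$. Logarithms are natural.

\section{Problem Statement and Main Results}\label{problem}

Let $V=\{1,\dots,n\}$, $n\ge2$, be the agents. They share a uniform prior on a finite set $\Theta$ that contains the true hypothesis $\theta^*$. At each time $k\ge1$, agent $i$ observes $S_k^i$, which takes values in a finite set. Under hypothesis $\theta$, the vectors $\boldsymbol S_k=(S_k^1,\dots,S_k^n)$ are i.i.d.\ with a strictly positive joint distribution $\boldsymbol l(\cdot|\theta)$. We call the observations \textit{independent} if every $\boldsymbol l(\cdot|\theta)$ is a product distribution.

Fix $\theta\ne\theta^*$ and write $p=\boldsymbol l(\cdot|\theta^*)$ and $q=\boldsymbol l(\cdot|\theta)$. Let $P$ and $Q$ be the corresponding laws of the whole process. For $J\subseteq V$ define
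\begin{align}\label{gamma}
\Gamma_J=\min\left\{D_{KL}(r\|q):\ r^j=p^j\text{ for all }j\in J\right\},
\end{align}
and put $\Gamma=\Gamma_V$. Thus $\Gamma$ is the large deviation cost, under the false hypothesis, of making each agent's own data look true. It does not involve the network. For independent observations,
\begin{align*}
\Gamma=\sum_{j=1}^n D_{KL}(p^j\|q^j),
\end{align*}
which is the rate of an observer of all the data and also the gap in group confidence in \cite{ned16}. We say that \textit{no agent is redundant} if $\Gamma_J<\Gamma$ for all $J\ne V$ and all pairs $\theta^*\neq\theta$.

Communication follows a sequence of directed graphs $\mathcal G_k=(V,E_k)$, $k\ge0$. If $(j,i)\in E_k$, the announcement made by $j$ at time $k$ reaches $i$ before time $k+1$. Let $B_k$ be the least $B\ge1$ such that every $B$ consecutive graphs among $\mathcal G_0,\dots,\mathcal G_{k-1}$ have a strongly connected union. The usual uniform connectivity assumption says that $B_k$ is bounded.

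\subsection{Belief Update Rule}

Let $\F_k^i$ be the information of agent $i$ at time $k$. Its belief and log-odds are
\begin{align}\label{bayes}
\mu_k^i(\theta)=\Pr\left(\theta\mid\F_k^i\right),\qquad
L_k^i=\log\frac{\mu_k^i(\theta^*)}{\mu_k^i(\theta)}.
\end{align}

In the \textit{basic model}, $\Theta=\{\theta_1,\theta_2\}$ and the graph sequence is deterministic and known. A \textit{language} is a partition of $\mathbb R$ into intervals, called \textit{words}; single points are allowed. At time $k$, agent $i$ announces the word containing $\log(\mu_k^i(\theta_1)/\mu_k^i(\theta_2))$. The $\sigma$-algebra $\F_k^i$ is generated by $S_1^i,\dots,S_k^i$ and the words received before time $k$. Myopic agents who observe each other's actions are an example, because the beliefs at which a given action is optimal form an interval.

Let $\nu(x)$ be the number of words that meet $[-x,x]$. A language is
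\begin{itemize}
\item \textit{fine} if the word containing $x$ has length $o(|x|)$ as $|x|\to\infty$;
\item \textit{sparse} if $\nu(x)=o(x/\log^2x)$ as $x\to\infty$.
\end{itemize}
Boundaries at $\pm m^2$, or at $\pm e^{\sqrt m}$, for $m=1,2,\dots$, give languages that are both fine and sparse. Boundaries at $\pm(1+\eta)^m$ give a language that is not fine, however small $\eta>0$ is.

The finite-time bound holds in a \textit{general model}, where $\Theta$ is any finite set. Let $\xi$ be a random element independent of the hypothesis and the observations. We require the following.
\begin{itemize}
\item The $\sigma$-algebras $\F_k^i\subseteq\sigma(\xi,\boldsymbol S_1,\dots,\boldsymbol S_k)$ increase with $k$, and $S_k^i$ is $\F_k^i$-measurable.
\item The link set $E_k$ is a function of $(\xi,\boldsymbol S_1,\dots,\boldsymbol S_k)$.
\item The announcement of agent $j$ determines an $\F_k^j$-measurable number $M_k^j$, its report of $L_k^j$.
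\item The indicator of $(j,i)\in E_k$ and its product with $M_k^j$ are $\F_{k+1}^i$-measurable.
\end{itemize}
The agents therefore know the mechanism that generates the links, but each needs to see only its own incoming links.

\subsection{Main Results}

In the basic model, we say that the group \textit{learns at full rate} if, for both choices of $\theta^*$ and every agent $i$,
\begin{align*}
\lim_{k\to\infty}-\frac1k\log\mu_k^i(\theta)=\Gamma\qquad P\text{-a.s.}
\end{align*}

\begin{theorem}\label{thm1}
Consider the basic model and suppose that:
\begin{enumerate}[(a)]
\item $p^j\ne q^j$ for every agent $j$;
\item the language is sparse or the observations are independent.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[(1)]
\item On every graph sequence and for every agent $i$, $\limsup_k-\frac1k\log\mu_k^i(\theta)\le\Gamma$ $P$-a.s.
\item If the language is fine and $B_k=o(k)$, the group learns at full rate.
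\item If the language is not fine, there is no graph sequence on which the group learns at full rate.
\item If no agent is redundant and $B_k/k\not\to0$, the group does not learn at full rate.
\end{enumerate}
\end{theorem}

For independent observations, (a) already implies that no agent is redundant. In that case the theorem classifies all languages and all graph sequences.

The threshold can be expressed as a vocabulary size. Let $b=\max_s|\log(p(s)/q(s))|$. Then $|L_k^i|\le bk$, so only $\nu(bk)$ words can be used up to time $k$. A fine language has $\nu(x)/\log x\to\infty$, since the number of words meeting $[x,2x]$ tends to infinity. Conversely, cutting the dyadic intervals into a slowly growing number of equal parts gives a fine language for which this ratio grows as slowly as we please. Lemma~\ref{few} shows that each agent then changes its word only polylogarithmically many times up to time $k$.

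Part (2) is a consequence of the following explicit bound. The minimizer $r_J$ in \eqref{gamma} is unique by strict convexity. It is strictly positive because the positive distribution $p$ is feasible and $x\log x$ has slope $-\infty$ at $0$. Lagrange multipliers then give functions $h^j$ with
\begin{align}\label{hdef}
r_V(s)=q(s)\exp\Big(\sum_{j=1}^n h^j(s^j)\Big),
\end{align}
see also \cite{csi75}. Put $c=\frac12\max_j(\max h^j-\min h^j)$. For independent observations one can take $h^j=\log(p^j/q^j)$.

\begin{theorem}\label{thm2}
Consider the general model with $\Gamma>0$, and fix $k\ge1$ and $\rho\in(0,1)$. Suppose that, almost surely, $B_k\le B$ and $|M_t^j-L_t^j|\le\varepsilon$ for all $j$ and all $t\le k$. Then, for each agent $i$, with $P$-probability at least $1-\rho$,
\begin{align}\label{main}
\mu_k^i(\theta)\le\exp\left(-k\Gamma+nc\sqrt{2CAk}+A\right),
\end{align}
where
\begin{align*}
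A=W\Gamma+32n\big(\varepsilon+\log(nW+n)\big)+2\log\frac1\rho .
\end{align*}
The constants $C$ and $W$ can be chosen as follows.
\begin{enumerate}[(1)]
\item For arbitrary directed graphs,
$$C=(3n)^{n-1},\qquad W=(3n)^{n-1}B.$$
\item If every graph is undirected, $C=2$ and $W=5n^5B$.
\item For a fixed undirected graph of diameter $d$, $C=2$ and $W=4d$.
\end{enumerate}
\end{theorem}

For fixed $B$ and $\varepsilon$, the network affects \eqref{main} only at order $\sqrt k$, which is the order of the sampling noise. The exponent is below $-k\Gamma/2$ as soon as
$$k\ge\max\{32n^2c^2CA/\Gamma^2,\ 4A/\Gamma\}.$$
For identical independent sensors and fixed $\varepsilon$ and $\rho$, this transient is $O((3n)^{2n}B)$, $O(n^6B)$ and $O(nd+n\log n)$ in the three cases. It is always at most linear in $B$.

Theorem~\ref{thm2} also applies to agents who may distort their reports in order to learn more later.

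\begin{corollary}\label{strategic}
Let $\Theta=\{\theta_1,\theta_2\}$, and let the graph sequence be deterministic with $B_k=o(k)$. At each time, each agent chooses a real action $a$, which its out-neighbors see. It suffers the unobserved loss $e^{-a/2}$ under $\theta_1$ and $e^{a/2}$ under $\theta_2$, and it discounts by a factor $\lambda\in(0,1)$. In every Nash equilibrium, $\liminf_k-\frac1k\log\mu_k^i(\theta)\ge\Gamma$ $P$-a.s.\ for every $i$.
\end{corollary}

\begin{rem}
Assumption (b) cannot be dropped. Take exact reports on the complete graph, and let each ratio $p^j/q^j$ be one-to-one. Every observation then becomes public after one step. The rate is $D_{KL}(p\|q)$, which exceeds $\Gamma$ unless $r_V=p$.
\end{rem}

\begin{rem}
As in \cite{ned16}, our rates measure the decay of the belief in a false hypothesis. A Bayesian belief cannot be sharpened artificially, since $Q(L_k^i\ge x)\le e^{-x}$. Learning at full rate therefore gives every agent a test with Stein exponent $\Gamma$. This is a different quantity from the exponent of the Bayes error studied in \cite{har21,hua24,liu26}.
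\end{rem}

\section{Convergence Rate Analysis}\label{rates}

By Bayes' rule, $e^{L_t^j}$ is the density of $P$ with respect to $Q$ on $\F_t^j$. Hence, for every $\F_t^j$-measurable $g\ge0$,
\begin{align}\label{cm}
\E_Q\big[e^{L_t^j}g\big]=\E_P[g],\qquad
\E_P\big[e^{-L_t^j}g\big]=\E_Q[g].
\end{align}
In particular, for $t\le t'$,
\begin{align}\label{drop}
\E_Q\,e^{L_t^j}=1,\qquad \E_P\,e^{L_t^j-L_{t'}^j}=1.
\end{align}

\subsection{Achievability}

The idea is to examine how an agent can be misled under $Q$. We show that if its log-odds stay high for a while, then those of every other agent are nearly as high at some time. This forces each agent's own data to look typical for $p$, which costs $\Gamma$ per observation.

In this subsection the assumptions of Theorem~\ref{thm2} are in force. Fix an agent $i$ and a window $I=\{t_0,\dots,t_0+W\}\subseteq[0,k]$. Put
\begin{align*}
w=W+1,\qquad N=(nwe^{\varepsilon})^{16n},\qquad \underline L=\min_{t\in I}L_t^i .
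\end{align*}
We begin with three families of random variables that are unlikely to be large under $Q$. All times in the lemma lie in $I$.

\begin{lemma}\label{families}
Let $j\ne j'$ be agents.
\begin{enumerate}[(i)]
\item For $t_1\le\dots\le t_{2m}\le t$, the variable
$$X=L_t^j+\sum_{a=1}^m\big(L^j_{t_{2a-1}}-L^j_{t_{2a}}\big)$$
satisfies $\E_Qe^X=1$.
\item Let the graphs be undirected and $t_1<\dots<t_{2m}<t$. Put
$$X=L_t^j+\sum_{a=1}^m\big(L^j_{t_{2a-1}}-L^{j'}_{t_{2a}}\big)$$
if the link $\{j,j'\}$ is present at all of $t_1,\dots,t_{2m}$, and $X=-\infty$ otherwise. Then $\E_Qe^X\le e^{4m\varepsilon}$.
\item Let $t_1+(n-1)B\le t_2<t$. Put
$$X=L_t^j+\frac1n\big(L^j_{t_1}-L^{j'}_{t_2}\big)$$
if $(j',j)\in E_{t_2}$, and $X=-\infty$ otherwise. Then $\E_Qe^X\le n^2w^2e^{3\varepsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply the two identities in \eqref{cm} alternately, starting from the latest time.

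(ii) Let $M_{(a)}$ be the report at time $t_a$ of agent $j$ for odd $a$ and of agent $j'$ for even $a$. Let $\chi_a$ indicate that the link is present at time $t_a$. Define $G_0=1$ and
$$G_a=G_{a-1}\,\chi_a\exp\big((-1)^{a+1}M_{(a)}\big).$$
Both agents know $G_a$ at all times after $t_a$. By \eqref{cm},
$$\E_Qe^X\le e^{2m\varepsilon}\,\E_Q\big[e^{L_t^j}G_{2m}\big]=e^{2m\varepsilon}\,\E_PG_{2m}.$$
Dropping one indicator at a time and using \eqref{cm} again,
\begin{align*}
\E_PG_{2a}&\le e^{\varepsilon}\,\E_P\big[e^{-L^{j'}_{t_{2a}}}G_{2a-1}\big]=e^{\varepsilon}\,\E_QG_{2a-1}\\
&\le e^{2\varepsilon}\,\E_Q\big[e^{L^j_{t_{2a-1}}}G_{2a-2}\big]=e^{2\varepsilon}\,\E_PG_{2a-2}.
\end{align*}
Hence $\E_PG_{2m}\le e^{2m\varepsilon}$.

(iii) Let $\Delta\ge0$ be the maximum of $L_u^v-L_{u'}^{v'}$ over agents $v,v'$ and times $u\le u'$ in $I$ such that either $v=v'$, or $u<u'$ and $(v,v')\in E_u$. Terms of the first kind are controlled by \eqref{drop}. For the second kind, let $\chi$ be the indicator of the link. Then $\chi e^{M_u^v}$ is $\F_{u'}^{v'}$-measurable, so
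$$\E_P\big[\chi e^{L_u^v-L_{u'}^{v'}}\big]\le e^{\varepsilon}\,\E_Q\big[\chi e^{M_u^v}\big]\le e^{2\varepsilon}.$$
Therefore $\E_Pe^{\Delta}\le n^2w^2e^{2\varepsilon}$.

The set of agents that can be reached from $j$, starting at time $t_1$, gains a member every $B$ steps until it equals $V$. So there is a path from $j$ to $j'$ with at most $n-1$ links, used at strictly increasing times in $[t_1,t_2)$. Telescoping along this path, with one extra term for the initial wait at $j$, gives $L^j_{t_1}-L^{j'}_{t_2}\le n\Delta$.

Now let $\chi$ indicate $(j',j)\in E_{t_2}$. Agent $j$ knows $g=\chi\exp((L^j_{t_1}-M^{j'}_{t_2})/n)$ at time $t$. Thus
$$\E_Qe^X\le e^{\varepsilon/n}\,\E_Pg\le e^{2\varepsilon/n}\,\E_Pe^{\Delta},$$
and the claim follows because $n\ge2$.
\end{proof}

The next proposition contains all the dependence on the network.

\begin{proposition}\label{spread}
There is a real random variable $Y$ with $\E_Qe^Y\le N$ such that, almost surely, every agent $j$ has a time $t\in I$ with
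\begin{align}\label{eq:spread}
Y-L_t^j\le C\,(Y-\underline L).
\end{align}
\end{proposition}

\begin{proof}
In each case $Y$ will be a maximum of variables from Lemma~\ref{families}, and we bound $e^Y$ by the sum of their exponentials. Write $y_t^j=Y-L_t^j$ and $\bar y=Y-\underline L$, so that $y_t^i\le\bar y$ on $I$. The maximum will always include $L^i_{t_0}$, so $\bar y\ge0$. For a variable of type (ii) whose links are present, or one of type (i) with $j'=j$, the inequality $X\le Y$ reads
\begin{align}\label{dialogue}
\sum_{a=1}^m\big(y^{j'}_{t_{2a}}-y^j_{t_{2a-1}}\big)\le y_t^j .
\end{align}

\textit{Directed graphs.} Let $Y$ be the maximum of all variables of type (iii) and all variables of type (i) with $m=1$. Then $\E_Qe^Y\le nw^3+n^4w^5e^{3\varepsilon}\le N$. For $t_1\le t_2\le t$ we have
\begin{align}\label{between}
y^j_{t_2}\le y^j_{t_1}+y^j_t .
\end{align}
If $t_1+(n-1)B\le t_2<t$ and $(j',j)\in E_{t_2}$, we also have
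\begin{align}\label{hop}
y^{j'}_{t_2}\le y^j_{t_1}+n\,y^j_t .
\end{align}

Let $W_a=(3n)^{n-a}B$ and $z_a=(3n)^{a-1}\bar y$. We claim that for $a=1,\dots,n$ there are a set $V_a$ of $a$ agents and an interval $I_a\subseteq I$ of length at least $W_a$ such that $y_t^j\le z_a$ for all $j\in V_a$ and $t\in I_a$. For $a=1$ take $\{i\}$ and $I$.

Suppose that the claim holds for some $a<n$, with $I_a=[t',t'']$. Consider $n$ slots of $B$ consecutive times, starting at
$$t'+(n-1)B+x(W_{a+1}+B),\qquad x=0,\dots,n-1.$$
They all end before $t''$, because $B\le W_{a+1}$ and $W_a=3nW_{a+1}$. In each slot some link enters $V_a$ from outside. There are fewer than $n$ agents outside, so one of them, say $j'$, sends such a link in two different slots. Call these times $u<u'$, and note that $u'-u>W_{a+1}$. By \eqref{hop} with $t_1=t'$ and $t=t''$, both $y_u^{j'}$ and $y_{u'}^{j'}$ are at most $(n+1)z_a$. By \eqref{between}, $y_t^{j'}\le2(n+1)z_a\le z_{a+1}$ on $[u,u']$. Take $V_{a+1}=V_a\cup\{j'\}$ and $I_{a+1}=[u,u']$. The case $a=n$ gives \eqref{eq:spread}.

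\textit{Undirected graphs.} Let $Y$ be the maximum of all variables of types (i) and (ii) with $m=4n$. Then $\E_Qe^Y\le n^2w^{8n+1}e^{16n\varepsilon}\le N$.

We consider chains of agent-time pairs with two kinds of moves. A \textit{wait} goes from $(j,u)$ to $(j,u')$, where $u\le u'$. An \textit{exchange} goes from $(j,u)$ to $(j',u')$, where $u<u'$ and the link $\{j,j'\}$ is present at both times. Split $[t_0,t_0+W)$ into $5n^3$ blocks, each consisting of $n^2$ slots of $B$ times.

Within any one block, every agent can be reached from $i$ in at most $2n$ moves. To see this, start with the reached set $\{i\}$. In each slot, as long as the reached set is not $V$, select a link that leaves it. When a link is selected for the second time, a wait and an exchange reach its outer endpoint, which we add to the set. Each link is selected at most twice, so the process ends within $n(n-1)$ slots. Each resulting chain has at most $n-1$ exchanges and as many waits.

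Suppose that some agent has $y_t^j>2\bar y$ for all $t\in I$. In each block, follow the chain from $i$ to this agent until $y$ first exceeds $2\bar y$. One of these moves starts at a value at most $2\bar y$ and increases $y$ by more than $\bar y/(2n)$. Label the block by the ordered pair of agents in that move. There are $n^2$ labels, so some label occurs in at least $4n+1$ blocks. Apply \eqref{dialogue} to the first $4n$ of the corresponding moves, with $t$ the starting time of the next one. The left side exceeds $2\bar y$ and the right side does not, a contradiction.

\textit{Fixed undirected graph.} Take a breadth-first tree rooted at $i$. For an agent $j$ at depth $x\le d$, put
$$\Sigma_j=\sum_{a=0}^{2d-x-1}y^j_{t_0+x+2a}.$$
For each child $j'$ of $j$, take the variable of type (ii) with $m=2d-x-1$, $t_a=t_0+x+a-1$ and $t=t_0+x+2m$. Let $Y$ be the maximum of these $n-1$ variables and $L^i_{t_0}$. Then $\E_Qe^Y\le ne^{8d\varepsilon}\le N$. Inequality \eqref{dialogue} says exactly that $\Sigma_{j'}\le\Sigma_j$. Hence $\Sigma_j\le\Sigma_i\le2d\bar y$ for every $j$. Each sum has at least $d$ terms, so one of its terms is at most $2\bar y$.
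\end{proof}

We now bring in the observations. The next lemma says that, up to an error with exponential tails, one window closes a fixed fraction of the gap between the log-odds and their target.

\begin{lemma}\label{contract}
Let $s>0$, $\Gamma'=\Gamma-nsc^2/2$ and $\delta=(1+nC/s)^{-1}$. The variable
$$\zeta_{t_0}=(1-\delta)L^i_{t_0}+\delta t_0\Gamma'-L^i_{t_0+W}$$
satisfies $\E_P\,e^{\zeta_{t_0}/2}\le N$.
\end{lemma}

\begin{proof}
Let $H^j=\sum_{t=1}^{t_0}h^j(S_t^j)$ and $\gamma^j=\E_Ph^j(S_1^j)$. The distribution $r_V$ has the same marginals as $p$, so \eqref{hdef} gives
$$\sum_j\gamma^j=\Gamma,\qquad \E_Q\exp\Big(\sum_jH^j\Big)=1.$$
For $j\in V$ and $t\in I$ put
$$X_t^j=L_t^j+s(t_0\gamma^j-H^j)-t_0s^2c^2/2 .$$
Agent $j$ knows $H^j$, so \eqref{cm} and Hoeffding's lemma give $\E_Qe^{X_t^j}\le1$. Let $Y'$ be the maximum of $Y$, $\sum_jH^j$ and all the $X_t^j$. Then $\E_Qe^{Y'}\le N+1+nw\le2N$.

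Since $C\ge1$, inequality \eqref{eq:spread} remains true with $Y'$ in place of $Y$. Combining it with $X_t^j\le Y'$ gives, for every $j$,
$$s(t_0\gamma^j-H^j)-t_0s^2c^2/2\le C(Y'-\underline L).$$
Sum over $j$, divide by $s$ and use $\sum_jH^j\le Y'$. This gives $t_0\Gamma'-Y'\le(nC/s)(Y'-\underline L)$, that is,
$$Z:=(1-\delta)\underline L+\delta t_0\Gamma'\le Y'.$$
Agent $i$ knows $Z$ at time $t_0+W$. By \eqref{cm},
$$\E_P\,e^{Z-L^i_{t_0+W}}=\E_Qe^Z\le2N.$$
By \eqref{drop}, $\E_P\,e^{L^i_{t_0}-\underline L}\le w$. Finally,
$$\zeta_{t_0}\le(Z-L^i_{t_0+W})+(L^i_{t_0}-\underline L),$$
so the Cauchy--Schwarz inequality gives $\E_P\,e^{\zeta_{t_0}/2}\le\sqrt{2Nw}\le N$.
\end{proof}

\begin{proof}[Theorem~\ref{thm2}]
Let $e_t=t\Gamma'-L_t^i$. The definition of $\zeta_t$ gives
$$e_{t+W}\le(1-\delta)e_t+W\Gamma+\zeta_t.$$
Write $k=k_0+mW$ with $0\le k_0<W$. Then $e_{k_0}\le W\Gamma-L^i_{k_0}$, and $\E_P\,e^{-L^i_{k_0}/2}\le1$. Unrolling the recursion gives
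$$\delta e_k\le W\Gamma+\sum_{a=0}^m\delta(1-\delta)^a\zeta^{(a)},$$
where each $\zeta^{(a)}$ satisfies $\E_P\,e^{\zeta^{(a)}/2}\le N$. The weights sum to at most one, so by convexity the weighted sum satisfies the same bound. By Markov's inequality, with probability at least $1-\rho$,
$$\delta e_k\le W\Gamma+2\log(N/\rho)=A.$$
On this event,
$$L_k^i\ge k\Gamma-\frac{knsc^2}{2}-\frac{nCA}{s}-A.$$
Choose $s=\sqrt{2CA/k}/c$ and use $\mu_k^i(\theta)\le e^{-L_k^i}$.
\end{proof}

\begin{proof}[Corollary~\ref{strategic}]
We may assume that $\Gamma>0$ and, by symmetry, that $\theta^*=\theta_1$. Include the agents' private randomization in $\xi$. The conditional expected loss of action $a$ at time $k$ is
$$2\sqrt{\mu_k^i(\theta_1)\mu_k^i(\theta_2)}\,\cosh\frac{a-L_k^i}{2}.$$
As in \cite{hua24,liu26}, compare with the deviation that plays the current myopic action $L_k^i$ forever. Its discounted loss from time $k$ on is $2\sqrt{\mu_k^i(\theta_1)\mu_k^i(\theta_2)}/(1-\lambda)$. Equilibrium losses are finite, since playing $0$ forever has finite loss. The equilibrium action therefore satisfies $\cosh((a-L_k^i)/2)\le1/(1-\lambda)$ almost surely, for otherwise deviating on the exceptional event would be profitable. So Theorem~\ref{thm2} applies with a constant $\varepsilon$. Take $\rho=k^{-2}$ and use the Borel--Cantelli lemma.
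\end{proof}

\subsection{Upper Bounds and Necessity}

We return to the basic model under assumptions (a) and (b). The \textit{transcript} up to time $k$ lists the words of all agents at times $0,\dots,k$. A \textit{rectangle} is an event $\bigcap_jF^j$ in which each \textit{side} $F^j$ depends only on the observations of agent $j$.

A given transcript occurs if and only if each agent, when fed the words prescribed for its in-neighbors, produces the words prescribed for itself. This follows by induction on time, with responses to impossible histories defined arbitrarily. Hence each transcript defines a rectangle. Given the transcript up to time $u-1$, the value $L_u^j$ depends only on the observations of agent $j$. Imposing a further condition on $L_u^j$ therefore leaves a rectangle.

\begin{lemma}\label{few}
If the language is sparse, then $P$-a.s.\ each agent changes its word $O(\nu(bk)\log k)$ times up to time $k$. Moreover, there are sets $\mathcal T_k$ of transcripts with $\log|\mathcal T_k|=o(k)$ such that $P$-a.s.\ the transcript up to time $k$ lies in $\mathcal T_k$ for all large $k$.
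\end{lemma}

\begin{proof}
Fix $j$ and write $L_t=L_t^j$. Let $L_t'$ be the log-odds of agent $j$ after hearing the words of time $t$ but before observing $S^j_{t+1}$. This observation is independent of the past, so
$$L_{t+1}=L_t'+\log\frac{p^j(S^j_{t+1})}{q^j(S^j_{t+1})}.$$
Since $\E_P[e^{L_t-L_t'}\mid\F_t^j]=1$, Jensen's inequality gives
\begin{align}\label{bhat}
\E_P\big[e^{(L_t-L_{t+1})/2}\mid\F_t^j\big]\le\beta:=\sum_s\sqrt{p^j(s)q^j(s)},
\end{align}
and $\beta<1$ by (a).

Up to time $k$ only $v=\nu(bk)$ words can occur, and they are separated by fewer than $v$ boundary points. If the word changes between times $t$ and $t+1$, this change \textit{crosses} some boundary $x$, in the sense that $x$ lies weakly between $L_t$ and $L_{t+1}$. Let $t_1$ be the first change, $x_1$ a boundary it crosses, and $t_1'$ the last change before time $k$ that crosses $x_1$. Let $t_2$ be the first change after $t_1'$, and continue in the same way. The $x_a$ are distinct, so at most $v$ intervals $[t_a,t_a']$ cover all the changes.

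If $t_a'-t_a\ge2$, choose $u_a\in\{t_a,t_a+1\}$ and $u_a'\in\{t_a',t_a'+1\}$ with $L_{u_a'}\le x_a\le L_{u_a}$. The intervals $[u_a,u_a']$ have disjoint interiors, and the number of changes is at most their total length plus $2v$.

For a fixed family of such intervals with total length $\ell$, \eqref{bhat} shows that the probability that $L_{u_a'}\le L_{u_a}$ for all $a$ is at most $\beta^{\ell}$. There are at most $(k+2)^{2v}$ families. Hence, with probability at least $1-k^{-2}$, the number of changes is at most
$$2v+\frac{(2v+2)\log(k+2)}{\log(1/\beta)}=O(v\log k).$$
Let $\mathcal T_k$ consist of the possible transcripts in which every agent obeys its bound. A change is described by a time and a word, so $\log|\mathcal T_k|=O(v\log^2k)=o(k)$. The Borel--Cantelli lemma completes the proof.
\end{proof}

If the language is not sparse, the observations are independent, and we let $\mathcal T_k$ be the set of all possible transcripts. The next lemma adapts the argument of \cite{sha92}.

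\begin{lemma}\label{ceiling}
Fix $\eta>0$. For each $T$ in an infinite set of positive integers, let $P'$ and $R$ be laws of $(\boldsymbol S_1,\dots,\boldsymbol S_T)$ under which the steps are independent and each has distribution $p$ or some $r_J$. Put $D=D_{KL}(R\|Q)$, computed over these $T$ steps. Let $U$ be a disjoint union of rectangles such that:
\begin{enumerate}[(i)]
\item each side of each rectangle has the same probability under $P'$ and $R$;
\item for some $j$ and $u\le T$, we have $L_u^j>D+\eta T$ on $U$;
\item the observations are independent, or there are $e^{o(T)}$ rectangles.
\end{enumerate}
Then $P'(U)\le T^{-2}$ for all large $T$.
\end{lemma}

\begin{proof}
By \eqref{drop} and (ii), $Q(U)\le e^{-D-\eta T}$. Hoeffding's inequality for $\log(dR/dQ)$ gives a constant $\eta'>0$ such that every event $F$ satisfies
\begin{align}\label{transfer}
R(F)\le e^{-\eta'T}+e^{D+\eta T/2}\,Q(F).
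\end{align}
If the observations are independent, then $p$ and all the $r_J$ are product distributions. By (i) we get $P'(U)=R(U)$, and \eqref{transfer} proves the claim.

Otherwise, suppose that $P'(U)>T^{-2}$ for infinitely many $T$. For these $T$, one of the rectangles $F=\bigcap_jF^j$ has $P'(F)\ge e^{-o(T)}$. By (i), $R(F^j)\ge e^{-o(T)}$ for each $j$. Let $F_+^j$ be the set of observation sequences of agent $j$ within Hamming distance $z$ of $F^j$. McDiarmid's inequality \cite{mcd89}, applied to the distance from $F^j$, shows that $R(F_+^j)\ge1-1/(2n)$ whenever
$$z\ge\sqrt{\tfrac T2\log\tfrac1{R(F^j)}}+\sqrt{\tfrac T2\log(2n)}.$$
So we can take $z=o(T)$ such that $F_+=\bigcap_jF_+^j$ has $R(F_+)\ge1/2$.

Each point of $F_+$ differs from a point of $F$ in at most $nz$ time steps. With $\alpha=\min_sq(s)>0$, it follows that
$$Q(F_+)\le Q(F)\sum_{x\le nz}\binom Tx\alpha^{-x}\le e^{-D-\eta T+o(T)}.$$
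Now \eqref{transfer} gives $R(F_+)\to0$, a contradiction.
\end{proof}

We can now prove the characterization.

\begin{proof}[Theorem~\ref{thm1}]
By (a), $\Gamma\ge D_{KL}(p^j\|q^j)>0$. Since $-\log\mu_k^i(\theta)=\log(1+e^{L_k^i})$, it suffices to study $L_k^i/k$.

\textit{Part (1).} Apply Lemma~\ref{ceiling} with $T=k$, $P'=P$ and $R=r_V^{\otimes k}$, so that $D=k\Gamma$. Let $U$ be the event that the transcript lies in $\mathcal T_k$ and $L_k^i>(\Gamma+\eta)k$. Lemma~\ref{few} and the Borel--Cantelli lemma give $\limsup_kL_k^i/k\le\Gamma+\eta$ almost surely, for every $\eta>0$.

\textit{Part (2).} The words of a fine language are bounded. Let $M_t^j$ be the midpoint of the announced word, with the sign reversed if $\theta^*=\theta_2$. Let $\varepsilon_k$ be the supremum of the lengths of the words meeting $[-bk,bk]$. Fineness gives $\varepsilon_k=o(k)$. Apply Theorem~\ref{thm2} with $B=B_k$, $\varepsilon=\varepsilon_k$ and $\rho=k^{-2}$. Then $A=o(k)$, so the Borel--Cantelli lemma gives $\liminf_kL_k^i/k\ge\Gamma$. Together with part (1), this proves the claim.

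\textit{Part (3).} Suppose that the language is not fine but the group learns at full rate. We show that the agents all repeat one word for a long time, and that this carries too little information.

After exchanging the names of the hypotheses if necessary, take $\theta^*=\theta_1$ and assume that, for some $\kappa>1$ and arbitrarily large $x$, a single word contains $[x,\kappa x]$. Then there is $\sigma>0$ such that, for infinitely many integers $t$, a single word $\omega_t$ contains
$$[(\Gamma-3\sigma)t,\ (\Gamma+3\sigma)t].$$
All limits below are taken along these $t$.

Some agent $i$ has $\Gamma_{\{i\}}<\Gamma$. Indeed, $r_{\{j\}}(s)=q(s)p^j(s^j)/q^j(s^j)$. If $\Gamma_{\{1\}}=\Gamma_{\{2\}}=\Gamma$, uniqueness of the minimizers gives $r_{\{1\}}=r_V=r_{\{2\}}$. Then $p^1/q^1$ is constant, contrary to (a).

Let $K=\max_s\log(r_{\{i\}}(s)/p(s))$. Choose $\tau\in(0,1)$ with $\tau\max\{K,\Gamma\}\le\sigma/2$, and put $T=t+\lfloor\tau t\rfloor$. Define
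$$P'=p^{\otimes t}\otimes r_{\{i\}}^{\otimes(T-t)},\qquad R=r_V^{\otimes t}\otimes r_{\{i\}}^{\otimes(T-t)}.$$
Each agent's observations have the same law under $P'$ and $R$. Also $dP'/dP\le e^{\sigma t/2}$, and
$$D=\Gamma t+\Gamma_{\{i\}}(T-t)\le(\Gamma+\sigma/2)t.$$
Under $P'$ the agents keep the same response functions; only their data change. Let $F$ be the event that every agent announces $\omega_t$ throughout $[t,T]$. We claim that $P(F)\to1$ and $P'(F)\to1$.

By \eqref{drop}, the $P$-probability that $L_{u'}^j\le L_u^j-\sigma t$ for some $j$ and some $t\le u\le u'\le T$ is at most $n(T+1)^2e^{-\sigma t}$. By the bound on $dP'/dP$, this probability tends to zero under $P'$ as well. Moreover, $L_t^j/t\to\Gamma$ in probability under both laws. So under both laws, with probability tending to one, all agents start inside $\omega_t$ and none falls below it.

Under $P$ we also have, with probability tending to one,
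$$L_u^j\le L_T^j+\sigma t\le(\Gamma+2\sigma)t$$
for all $j$ and $u\in[t,T]$. Hence $P(F)\to1$.

Under $P'$ it remains to exclude a first exit from $\omega_t$ through its upper end. For $u\in(t,T]$, let $U_{j,u}$ be the event that the transcript up to time $t$ lies in $\mathcal T_t$, all words in $[t,u-1]$ equal $\omega_t$, and $L_u^j>(\Gamma+3\sigma)t$. This event is a disjoint union of at most $|\mathcal T_t|$ rectangles. Since $T\le2t$, we have $(\Gamma+3\sigma)t\ge D+\sigma T$. Lemma~\ref{ceiling}, applied for each $t$ to the most likely of these events, gives
$$\sum_{j,u}P'(U_{j,u})\le n/T$$
for large $t$. The transcript up to time $t$ has the same law under $P$ and $P'$, so it lies in $\mathcal T_t$ with probability tending to one. Hence $P'(F)\to1$.

Couple $P$ and $P'$ so that all observations agree up to time $t$ and those of agent $i$ agree up to time $T$. When $F$ holds in both runs, agent $i$ has seen the same observations and the same words, so $L_T^i$ has the same value in both. Consequently $L_T^i/T\to\Gamma$ in $P'$-probability. On the other hand,
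$$\Gamma T-D=(\Gamma-\Gamma_{\{i\}})(T-t)\ge2\eta T$$
for some $\eta>0$ and all large $t$. So, with $P'$-probability tending to one, $F$ holds, the transcript up to time $t$ lies in $\mathcal T_t$, and $L_T^i>D+\eta T$. This event is again a disjoint union of at most $|\mathcal T_t|$ rectangles, which contradicts Lemma~\ref{ceiling}.

\textit{Part (4).} Suppose that $B_k/k\not\to0$. Then there are $\tau>0$, a nonempty set $J\ne V$, and pairs $t<T$ with $T\to\infty$ and $T-t\ge\tau T$, such that no link enters $J$ during $[t,T)$. Fix $i\in J$.

Consider the partial transcript formed by all words up to time $t$ and the words of the agents in $J$ up to time $T$. It defines a rectangle whose sides outside $J$ depend only on the first $t$ observations. On this rectangle, $L_T^i$ depends only on the observations of agent $i$. Apply Lemma~\ref{ceiling} to the partial transcripts that arise from $\mathcal T_T$, with $P'=P$ and $R=r_V^{\otimes t}\otimes r_J^{\otimes(T-t)}$. For every $\eta>0$, with $P$-probability tending to one,
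$$L_T^i\le\Gamma t+\Gamma_J(T-t)+\eta T\le\big(\Gamma-\tau(\Gamma-\Gamma_J)+\eta\big)T.$$
Since $\Gamma_J<\Gamma$, the ratio $L_k^i/k$ does not converge to $\Gamma$.
\end{proof}

\section{Conclusions and Future Work}\label{conclusions}

Rational agents obtain a network independent learning rate without balancing weights or exact messages. They need to state their log-odds up to a factor $1+o(1)$, and the periods of disconnection must be a vanishing fraction of the elapsed time. Neither condition can be weakened. For independent observations the resulting rate is the centralized one. For dependent observations and sparse languages it is the optimal exponent of zero-rate distributed testing.

Several questions remain open. We assumed that the true distribution belongs to the model, whereas the rule in \cite{ned16} also handles conflicting hypotheses. We do not know whether the network can change which hypothesis Bayesian agents select in that setting. We have also not determined the exponent of their error probability, or a necessary and sufficient condition on languages for more than two hypotheses. Our transient bound for directed graphs is exponential in $n$, and it is unclear whether this is unavoidable. Finally, exact Bayesian updating is intractable in general, but the achievability proof uses only a short list of moment inequalities. It would be useful to find an efficiently computable rule that satisfies them.

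\end{document}
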